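\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\sH}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Limits of the Kostina--Verd\'u method\\ for lossy quantum data compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta, Renes, Renner and Wilde gave a quantum version of the Kostina--Verd\'u converse and asked whether it always recovers the entanglement-assisted rate distortion function. We show that it does not. We compute its exact limit, and characterize when it is tight, for distortion observables that are covariant with respect to the source. This class includes entanglement fidelity for every source, and every observable for an isotropic source. For entanglement fidelity, at any positive distortion with positive rate, the converse is tight only for sources with a flat spectrum. Its largest deficit over $d$-dimensional sources is an explicit multiple of $\log d$, up to two qubits per symbol. Finally, for an isotropic qubit source and one family of distortion observables on which the converse fails, we determine the minimum qubit compression size up to $o(n^{1/3})$ at every fixed excess-distortion probability. The correction to the first-order term is $n^{1/3}$ times a coefficient given by the largest eigenvalue of the Airy kernel.
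\end{abstract}

\section{Introduction}

A lossy code must cover the source with distortion balls, so it needs at least as many codewords as the reciprocal of the probability of one ball. Kostina and Verd\'u \cite{KV12} turned this observation into a converse bound based on hypothesis testing. For classical memoryless sources, under regularity conditions, they also showed that the optimal compression size at blocklength $n$ and a fixed excess-distortion probability has the form
\begin{equation}\label{eq:classical}
nR+c\sqrt n+O(\log n).
\end{equation}
The logarithmic term has recently been studied by Tan \cite{Tan}.

Quantum rate distortion theory began with Barnum \cite{B00}. The optimal rate with free entanglement was found by Datta, Hsieh and Wilde \cite{DHW13}. Datta, Renes, Renner and Wilde \cite{DRRW} then formulated the one-shot problem and generalized the Kostina--Verd\'u converse. Their bound involves no optimization over channels. Together with a teleportation protocol, it determines the compression size of an isotropic qubit source up to $O(1)$ when the distortion is based on entanglement fidelity. They left open whether this bound converges to the rate distortion function in general \cite[Section~5]{DRRW}. They also proposed looking for a quantum analogue of the tilted information that underlies \eqref{eq:classical}.

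Later work sharpened one-shot state splitting \cite{ADJ} and extended the first-order theory to side information and mixed-state ensembles \cite{KW,KKL}. To our knowledge, the convergence question has remained open. We answer it here, and we show that the form \eqref{eq:classical} can also fail for quantum distortion observables.

\section{Overview of Results}

Throughout, the source is memoryless and finite-dimensional, and the excess-distortion probability $\eps\in(0,1)$ is fixed. The distortion level $D$ exceeds the smallest attainable mean distortion.

\begin{itemize}
\item For covariant distortion observables (Definition~\ref{def:cov}), the converse of \cite{DRRW} converges to a single-letter function $G(D)$ (Theorem~\ref{thm:limit}).

\item In this class, and at positive rate, $G(D)$ equals the rate distortion function exactly when the classical optimality conditions have a solution that commutes with the distortion observable (Theorem~\ref{thm:tight}).

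\item For entanglement fidelity, $G(D)$ has a closed form. At positive rate, it is strictly below the rate distortion function unless the source has a flat spectrum (Theorem~\ref{thm:fid}). With $F=1-D$, the largest gap over $d$-dimensional sources is
\[
\frac{F(1-\sqrt F)}{1+\sqrt F}\,\log d+O(1)
\]
qubits per symbol. A gap of this size occurs for sources on which the converse certifies less than $0.27$ qubits per symbol (Theorem~\ref{thm:gap}).

\item For an isotropic qubit source and an explicit family of observables, we prove matching converse and achievability bounds through order $n^{1/3}$ (Theorem~\ref{thm:airy}). They rule out \eqref{eq:classical} for all but one value of $\eps$.
\end{itemize}

After fixing notation, we prove these results in the order listed.

\section{Notation and Definitions}

We write $\log$ for the base-two logarithm, $H(q)$ for the Shannon entropy, $h_2$ for the binary entropy, and $D(\cdot\|\cdot)$ for the quantum relative entropy. The binary relative entropy $d_2$ satisfies
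\begin{equation}\label{eq:d2}
d_2(a\|b)\ge -a\log b-1 .
\end{equation}

The source is purified by $\varphi=\proj{\varphi}_{RA}$. We take the reference to be minimal, so that $\rho:=\tr_A\varphi$ is invertible. The source is \emph{isotropic} if $\rho$ is maximally mixed. A distortion observable is an operator $\Delta=\sum_z d_z\Pi_z\ge0$ on $RB$, with distinct eigenvalues $d_z$ and spectral projectors $\Pi_z$. Let $\Pi^n_{\le D}$ project onto the eigenvalues of $\sum_{i=1}^n\Delta_{R_iB_i}$ that are at most $nD$.

In an entanglement-assisted code, Alice receives $A^n$ and sends Bob an $M$-dimensional quantum system, and Bob outputs $B^n$. They may share any entangled state. Let $M_n^*(D,\eps)$ be the least $M$ for which the output can satisfy $\tr\Pi^n_{\le D}\,\omega_{R^nB^n}\ge1-\eps$. The output of every such code obeys
\begin{equation}\label{eq:code}
\omega_{R^nB^n}\le M^2\rho^{\otimes n}\otimes\sigma_{B^n}
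\end{equation}
for some state $\sigma_{B^n}$ \cite[Section~5]{DRRW}. As $n\to\infty$ and then $\eps\to0$, the rate $\frac1n\log M_n^*$ tends to \cite{DHW13,DRRW}
\[
R_{ea}(D):=\tfrac12\min\{I(R;B)_\omega:\ \omega_R=\rho,\ \tr\Delta\omega\le D\}.
\]
Let $D_{\min}$ be the least $D$ for which this minimization is feasible.

Put $\beta_\eps(\alpha\|\sigma):=\min\{\tr Q\sigma:0\le Q\le I,\ \tr Q\alpha\ge1-\eps\}$. The converse of \cite[Section~5.2]{DRRW} states that $\log M_n^*(D,\eps)\ge C_n(D,\eps)$, where
\begin{equation}\label{eq:C}
C_n(D,\eps):=\frac12\sup_{\sigma_{R^nA^n}}\ \min_{\psi_{B^n}}\ \log\frac{\beta_\eps(\varphi^{\otimes n}\|\sigma_{R^nA^n})}{\tr\Pi^n_{\le D}(\sigma_{R^n}\otimes\psi_{B^n})}.
\end{equation}
The supremum is over states for which the numerator is positive.

We also use the following result of Petz \cite{Petz}; see also \cite{BFT}.

\begin{lemma}\label{lem:petz}
Let $\omega$ be a state and let $\tau\ge0$ satisfy $D(\omega\|\tau)<\infty$. If some measurement preserves the value of $D(\omega\|\tau)$, then $\omega$ and $\tau$ commute.
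\end{lemma}

\section{First-Order Limit of the Converse Bound}

\begin{definition}\label{def:cov}
The observable $\Delta$ is \emph{covariant} with respect to $\rho$ if it commutes with $\log\rho\otimes I+I\otimes H_B$ for some Hermitian $H_B$. We then let $\cS$ be the set of states on $B$ that commute with $H_B$.
\end{definition}

Taking $H_B=0$ covers every observable for an isotropic source. It also covers every observable $\sum_x\proj{x}\otimes\Delta^x_B$ for which $\rho$ is diagonal in $\{\ket x\}$. The entanglement fidelity observable $I-\varphi_{RB}$ is covariant with $H_B=-\log\varphi_B$.

For $s\ge0$ and $\psi\in\cS$, define
\[
E_z:=\tr_B[(I\otimes\psi)\Pi_z],\qquad T_{s,\psi}:=\sum_z2^{-sd_z}E_z,\qquad g(s,\psi):=-\tr\rho\log T_{s,\psi}.
\]
The $E_z$ form a POVM on $R$. By covariance they commute with $\rho$, although they need not commute with each other.

The function $g$ is convex in $\psi$, by operator concavity of the logarithm. It is also concave in $s$. Indeed, $-g$ is a positive combination of the log-determinants of $T_{s,\psi}$ on the eigenspaces of $\rho$. By the Cauchy--Binet formula, each determinant is a positive combination of exponentials in $s$, and so is log-convex. Sion's minimax theorem therefore lets us define
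\begin{equation}\label{eq:G}
G(D):=\frac12\sup_{s\ge0}\min_{\psi\in\cS}\,[g(s,\psi)-sD]=\frac12\min_{\psi\in\cS}\sup_{s\ge0}\,[g(s,\psi)-sD].
\end{equation}
For classical sources and distortion measures, this is the familiar dual form of the rate distortion function \cite{Cs74}.

\begin{lemma}\label{lem:dual}
Let $\Delta$ be covariant. Fix $s\ge0$, let $\psi_s$ minimize $g(s,\cdot)$ on $\cS$, and put $X:=\rho\,T_{s,\psi_s}^{-1}>0$. Then
\begin{equation}\label{eq:dual}
Y:=\tr_R[(X\otimes I)2^{-s\Delta}]\le I .
\end{equation}
Moreover, $0\le G(D)\le R_{ea}(D)$ for $D\ge D_{\min}$. For $D>D_{\min}$, the function $G$ is continuous and the first supremum in \eqref{eq:G} is attained.
\end{lemma}

\begin{proof}
Differentiate $g(s,\cdot)$ at $\psi_s$ in the direction of any $\psi\in\cS$. Since $\rho$ commutes with $T_{s,\psi_s}$, optimality gives $\tr\psi Y=\tr XT_{s,\psi}\le1$. Since $X$ commutes with $\rho$, covariance implies that $Y$ commutes with $H_B$. Hence $\cS$ contains a top eigenstate of $Y$, which proves \eqref{eq:dual}.

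Let $\omega$ be feasible for $R_{ea}(D)$. Put $\tau:=X\otimes\omega_B$, $a_z:=\tr\Pi_z\omega$ and $b_z:=\tr\Pi_z\tau$. By \eqref{eq:dual}, $\sum_zb_z2^{-sd_z}\le1$. Therefore
\begin{equation}\label{eq:chain}
I(R;B)_\omega-g(s,\psi_s)=D(\omega\|\tau)\ \ge\ \sum_za_z\log\frac{a_z}{b_z}\ \ge\ -s\sum_za_zd_z\ \ge\ -sD .
\end{equation}
This gives $G\le R_{ea}$, and $s=0$ gives $G\ge0$. Being convex and finite, $G$ is continuous for $D>D_{\min}$. For such $D$, we also have
\[
g(s,\psi_s)-sD\le2R_{ea}(D_{\min})-s(D-D_{\min}),
\]
so the supremum is attained.
\end{proof}

\begin{theorem}\label{thm:limit}
If $\Delta$ is covariant with respect to $\rho$, $D>D_{\min}$ and $0<\eps<1$, then
\[
\lim_{n\to\infty}\frac1nC_n(D,\eps)=G(D).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $s\ge0$ and $\eta>0$. Write $T=T_{s,\psi_s}$ and $g=g(s,\psi_s)$. Let $P$ project onto the eigenvalues of $T^{\otimes n}$ that are at most $2^{-n(g-\eta)}$. By the law of large numbers, $a:=\tr P\rho^{\otimes n}\to1$.

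Choose $\sigma=P\varphi^{\otimes n}P/a$ in \eqref{eq:C}. The numerator is then at least $1-\eps-\sqrt{1-a}$. Furthermore,
\[
\sigma_{R^n}\le a^{-1}2^{-n(g-\eta)}X^{\otimes n},\qquad \Pi^n_{\le D}\le2^{snD}(2^{-s\Delta})^{\otimes n}.
\]
By \eqref{eq:dual}, the denominator is at most $a^{-1}2^{-n(g-sD-\eta)}$ for every $\psi_{B^n}$. Hence $\liminf_nC_n/n\ge G(D)$.

\emph{Upper bound.} We must control every $\sigma_{R^nA^n}$, however correlated. It suffices to find $\psi\in\cS$, a number $t>0$ and a projector $Q$ on $R^n$ such that
\begin{equation}\label{eq:goal}
W:=\tr_{B^n}[(I\otimes\psi^{\otimes n})\Pi^n_{\le D}]\ge tQ,\qquad \tr Q\rho^{\otimes n}\ge1-\eps .
\end{equation}
Indeed, $\tr W\sigma_{R^n}\ge t\beta_\eps(\varphi^{\otimes n}\|\sigma)$ then holds for all $\sigma$, so that $2C_n\le-\log t$.

Fix $D_{\min}<D'<D''<D$, and let $\psi$ attain the second expression in \eqref{eq:G} at $D'$. The operators
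\[
\Gamma_z:=2^{-sd_z}\,T_{s,\psi}^{-1/2}E_zT_{s,\psi}^{-1/2}
\]
form a POVM, and $\mu(s):=\sum_zd_z\tr\rho\Gamma_z$ equals $\partial_sg(s,\psi)$. Choose the least $s\ge0$ with $\mu(s)\le D''$. It exists because $g(s,\psi)-sD'$ is bounded above. Abbreviate the corresponding quantities by $T$, $g$ and $\mu$. Either $s=0$ or $\mu=D''$, and in both cases
\[
g-s\mu\le2G(D').
\]

Take $0<\eta<D-D''$. Let $\Gamma$ be the sum of $\Gamma_{z_1}\otimes\dots\otimes\Gamma_{z_n}$ over all sequences with $|\sum_id_{z_i}-n\mu|\le n\eta$. With $T_n:=T^{\otimes n}$, keeping only these sequences in $W$ gives
\[
W\ge2^{sn(\mu-\eta)}\,T_n^{1/2}\,\Gamma\,T_n^{1/2}.
\]
Let $P_1$ project onto the eigenvalues of $T_n$ below $2^{-n(g+\eta)}$, and let $P_2$ project onto the eigenvalues of $\Gamma$ below $1/2$. By the law of large numbers and $P_2\le2(I-\Gamma)$, both have vanishing probability under $\rho^{\otimes n}$.

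Set $t:=\frac12\,2^{-n(g-s\mu+(s+1)\eta)}$. If $P_1v=0$ and $P_2T_n^{1/2}v=0$, then $\bra vW\ket v\ge t\|v\|^2$. All the operators involved preserve each eigenspace of $\rho^{\otimes n}$. On such an eigenspace, the min-max principle shows that $W$ has at most $\operatorname{rank}P_1+\operatorname{rank}P_2$ eigenvalues below $t$.

Let $Q$ project onto the eigenvalues of $W$ that are at least $t$. Weighting the preceding count by the eigenvalues of $\rho^{\otimes n}$ gives
\[
\tr(I-Q)\rho^{\otimes n}\le\tr(P_1+P_2)\rho^{\otimes n}\to0.
\]
Thus \eqref{eq:goal} holds for large $n$. Letting $\eta\to0$ yields $\limsup_nC_n/n\le G(D')$. Finally, let $D'\uparrow D$.
\end{proof}

\section{A Criterion for Tightness}

The conditions below are the classical optimality conditions \cite{Cs74}, supplemented by a commutation relation.

\begin{theorem}\label{thm:tight}
Let $\Delta$ be covariant, $D>D_{\min}$ and $R_{ea}(D)>0$. Then $G(D)=R_{ea}(D)$ if and only if there are $s>0$, an operator $X>0$ on $R$ and a state $\psi$ on $B$ such that
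\begin{enumerate}
\item[(a)] $X\otimes\psi$ commutes with $\Delta$;
\item[(b)] $\omega:=(X\otimes\psi)2^{-s\Delta}$ satisfies $\omega_R=\rho$ and $\tr\Delta\omega=D$;
\item[(c)] $\tr_R[(X\otimes I)2^{-s\Delta}]\le I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $G(D)=R_{ea}(D)$. Take an optimal $s$, which must be positive, and an optimal $\omega$. All three inequalities in \eqref{eq:chain} are then equalities. The last two give $a_z=b_z2^{-sd_z}$ and $\tr\Delta\omega=D$. By the first and Lemma~\ref{lem:petz}, $\omega$ and $\tau$ have a common eigenbasis $\{\ket i\}$ on the support of $\tau$. Denote their eigenvalues by $\omega_i$ and $\tau_i$.

Equality in the log-sum inequality now forces $\omega_i/\tau_i=2^{-sd_z}$ whenever $\bra i\Pi_z\ket i>0$. These numbers are distinct for distinct $z$, so each $\ket i$ is an eigenvector of $\Delta$. This proves (a) and (b) with $\psi=\omega_B$. Condition (c) is \eqref{eq:dual}.

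Conversely, (a) and (b) give
\[
2R_{ea}(D)\le D(\omega\|\rho\otimes\psi)=\tr\rho(\log X-\log\rho)-sD .
\]
For any $\psi'\in\cS$, the Gibbs variational principle, the Golden--Thompson inequality and (c) give
\[
\tr\rho(\log X+\log T_{s,\psi'}-\log\rho)\le\log\tr XT_{s,\psi'}\le0 .
\]
Hence $2R_{ea}(D)\le\min_{\psi'}g(s,\psi')-sD\le2G(D)$.
\end{proof}

\section{The Entanglement Fidelity Distortion Observable}

In this section, $\ket\varphi=\sum_{x=1}^d\sqrt{p_x}\ket{xx}$ with $d\ge2$ and all $p_x>0$, and $\Delta=I-\varphi_{RB}$. Put $F:=1-D$. Here $D_{\min}=0$. Since $\max_\psi\bra\varphi\rho\otimes\psi\ket\varphi=p_{\max}^2$, the rate $R_{ea}(D)$ is positive exactly when $F>p_{\max}^2$.

\subsection{The Converse Is Tight Only for Flat Spectra}

The formula below is a reverse water-filling solution of the kind that Erokhin found for Hamming distortion \cite{Er58}.

\begin{theorem}\label{thm:fid}
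Let $0<D<1-p_{\max}^2$, and let $\nu\in(0,p_{\max}^2)$ solve
\[
F=\nu+\sum_x(p_x-\nu/p_x)_+ .
\]
Then
\begin{equation}\label{eq:closed}
2G(D)=D\log\nu+F\log F-\sum_xp_x\log\max\{p_x^2,\nu\}.
\end{equation}
Moreover, $G(D)=R_{ea}(D)$ if $p$ is uniform, and $G(D)<R_{ea}(D)$ otherwise.
\end{theorem}

\begin{proof}
The right-hand side of the equation for $\nu$ decreases strictly from $1$ to $p_{\max}^2$, so $\nu$ is well defined. Any $\psi\in\cS$ is diagonal in a suitable Schmidt basis, with entries $q_x$. With $\zeta:=2^{-s}$, we have
\[
g(s,\psi)=-\sum_xp_x\log t_x,\qquad t_x:=\zeta+(1-\zeta)p_xq_x .
\]
Choose $\zeta=\nu/F$ and $q_x=(p_x-\nu/p_x)_+/(F-\nu)$. Then $t_x=\max\{p_x^2,\nu\}/F$. Thus $p_x^2/t_x\le F$, with equality whenever $q_x>0$. This is the condition for $q$ to minimize $g$.

Put $e_x:=p_xq_x/t_x\in[0,1]$. Then
\begin{equation}\label{eq:e}
p_xe_x=Fq_x,\qquad \partial_sg=1-\sum_xp_xe_x=D .
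\end{equation}
We have therefore found a saddle point of \eqref{eq:G}. Its value is \eqref{eq:closed}.

If $p$ is uniform, then $\psi=I/d$ and $X=dF\,I$ satisfy the conditions of Theorem~\ref{thm:tight}, with $\zeta=D/(F(d^2-1))$.

Conversely, suppose that those conditions hold. By (a) and (b), $(X\otimes\psi)\ket\varphi=F\ket\varphi$. Hence $\psi$ is invertible and
\[
\omega=\zeta X\otimes\psi+(1-\zeta)F\varphi.
\]
From $\omega_R=\rho$ we obtain $X=c\rho$ for some $c>0$. The operator in (c) is then $Y=c\zeta I+c(1-\zeta)\varphi_B^2$. Since $Y\le I$ and $\tr\psi Y=\tr\omega=1$, invertibility of $\psi$ forces $Y=I$. Thus $p$ is uniform.
\end{proof}

When $D$ is small enough that $\nu\le p_{\min}^2$, formula \eqref{eq:closed} becomes
\[
G(D)=H(p)-\tfrac12\left[h_2(D)+D\log(\tr\rho^{-1}-1)\right].
\]
For an isotropic qubit, $\tr\rho^{-1}=4$, and we recover the rate in \cite{DRRW}.

\subsection{The Largest Possible Gap}

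\begin{theorem}\label{thm:gap}
Let $0<D<1$, $d\ge2$ and $\gamma:=F(1-\sqrt F)/(1+\sqrt F)$. For the entanglement fidelity observable,
\[
\gamma\log d-1\ \le\ \sup_{p}\,[R_{ea}(D)-G(D)]\ \le\ \gamma\log d+2 ,
\]
where the supremum is over $d$-dimensional sources. The lower bound is witnessed by a source with $G(D)<0.27$.
\end{theorem}

\begin{proof}
Note that $\gamma=(\sqrt F-F)^2/D$ and $\gamma\le4/27$.

\emph{Lower bound.} Take $p_1=F$ and $p_x=D/(d-1)$ for $x>1$. Choosing $\psi=\proj1$ in \eqref{eq:G} gives $2G(D)\le-F\log F<0.54$.

Write $\ket\varphi=\sqrt F\ket{11}+\sqrt D\ket\Phi$, where $\ket\Phi$ is maximally entangled with rank $d-1$. Any feasible $\omega$ has $\bra{11}\omega\ket{11}\le F$. The triangle inequality then gives
\[
\sqrt F\le\|\sqrt\omega\ket\varphi\|\le F+\sqrt{D\bra\Phi\omega\ket\Phi}.
\]
Thus $\bra\Phi\omega\ket\Phi\ge\gamma$, whereas $\bra\Phi\rho\otimes\omega_B\ket\Phi\le(d-1)^{-2}$. Data processing and \eqref{eq:d2} yield $R_{ea}(D)\ge\gamma\log(d-1)-\frac12$. The claim follows because $\log(d-1)\ge\log d-1$.

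\emph{Upper bound.} We may assume that $R_{ea}(D)>0$. At the saddle point found above, $1-e_x=\zeta(1-p_xq_x)/t_x$. By \eqref{eq:e} and \eqref{eq:d2},
\begin{equation}\label{eq:Glower}
2G(D)=\sum_xp_x\,d_2(e_x\|p_xq_x)\ge-F\sum_xq_x\log(p_xq_x)-1\ge2FH(q)-1 .
\end{equation}

Put $k:=(\sqrt F-F)/D\in(0,1)$ and $k_x:=e_x+k(1-e_x)$. Consider the channel that applies the filter $\sum_xk_x\proj x$ and outputs a fixed state if the filter fails. Its entanglement fidelity is at least $(\sum_xp_xk_x)^2=F$.

Giving Bob the success flag can only increase the mutual information. The flag contributes at most one bit. The conditional state is pure on success and a product on failure. Bounding entropy by cross entropy therefore gives, for any distribution $r$,
\[
R_{ea}(D)\le\tfrac12-\sum_xp_xk_x^2\log r_x .
\]
By convexity, $p_xk_x^2\le Fq_x+k^2p_x(1-e_x)$, and the last terms sum to $k^2D=\gamma$. With $r_x=(q_x+1/d)/2$, we get
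\[
R_{ea}(D)\le\tfrac12+F(H(q)+1)+\gamma(\log d+1).
\]
Now use \eqref{eq:Glower} and $F+\gamma\le1$.
\end{proof}

\section{Finite Blocklength Results for an Isotropic Qubit Source}

We now keep the source of \cite[Section~10]{DRRW}, namely $\rho=I/2$, and change the distortion observable. Let $Z$ be the Pauli operator. Fix $0<\theta<\pi/2$, put $\ket v=\cos\frac\theta2\ket0+\sin\frac\theta2\ket1$, and take
\begin{equation}\label{eq:example}
\Delta=\sum_{x\in\{0,1\}}\proj x\otimes Z^x(I-\proj v)Z^x,\qquad 0<D<\sin^2\tfrac\theta2 .
\end{equation}
Bob is thus asked to reproduce one of two nonorthogonal states.

\subsection{Statement of the Result}

Let $S(r):=(\ln2)\,h_2(\frac{1+r}2)$. On the unit disc, define
\[
\Psi(u,w):=S(w)-S\big(\sqrt{u^2+w^2}\big),\qquad \ell(u,w):=u\sin\theta+w\cos\theta .
\]
The function $\Psi$ is the relative entropy, in nats, between the state with Bloch vector $(u,0,w)$ and its diagonal part. It is therefore convex, and it vanishes only at $u=0$.

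The cap $\{\ell\ge1-2D\}$ lies in $\{u>0\}$. Scaling a point of the cap toward the origin decreases $\Psi$, so the minimum over the cap lies on the chord $\ell=1-2D$. Along the chord, $\Psi$ is convex and real analytic, with infinite slopes at the ends. Hence there is a unique minimizer $(u_0,w_0)$, and $r_0:=\sqrt{u_0^2+w_0^2}<1$. Put $\Psi_0:=\Psi(u_0,w_0)$. The Lagrange conditions $\nabla\Psi=\lambda\nabla\ell$ read
\begin{equation}\label{eq:lagrange}
\frac{u_0}{r_0}\artanh r_0=\lambda\sin\theta,\qquad \frac{w_0}{r_0}\artanh r_0-\artanh w_0=\lambda\cos\theta .
\end{equation}
They imply $\lambda>0$. They also imply $w_0>0$, because $r^{-1}\artanh r$ increases with $|r|$. Define
\[
\kappa:=\left(\frac{2u_0^2\,(\artanh w_0)^2\artanh r_0}{r_0}\right)^{1/3}>0 .
\]
Finally, let $\Lambda(y)$ be the largest eigenvalue, on $L^2(-y,\infty)$, of the Airy kernel $\int_0^\infty\Ai(x+t)\Ai(x'+t)\,dt$ \cite{TW}.

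\begin{theorem}\label{thm:airy}
The function $\Lambda$ is an increasing bijection from $\mathbb R$ onto $(0,1)$. For the isotropic qubit source, the observable and distortion levels in \eqref{eq:example}, and every fixed $0<\eps<1$,
\begin{equation}\label{eq:airy}
\log M_n^*(D,\eps)=\frac{n\Psi_0+\kappa\,\Lambda^{-1}(1-\eps)\,n^{1/3}}{2\ln2}+o(n^{1/3}).
\end{equation}
\end{theorem}

In particular, $R_{ea}(D)=\Psi_0/(2\ln2)$. The converse \eqref{eq:C} misses even this first-order term. To see this, choose $\psi=\proj0$ in \eqref{eq:G}, and apply the measurement $\{\proj v,I-\proj v\}$ to the relative entropy $\Psi_0$:
\[
2G(D)\le d_2\Big(D\Big\|\frac{1-\cos\theta}2\Big)<d_2\Big(D\Big\|\frac{1-w_0\cos\theta}2\Big)\le2R_{ea}(D).
\]

Corrections of order $n^{1/3}$ have recently appeared in entanglement-assisted channel coding \cite{EA26}. The limit in Lemma~\ref{lem:edge} below is a version of the Airy edge limit for Krawtchouk ensembles \cite{Joh}. We prove the form of it that we need.

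\subsection{Reduction to Two Spin Projectors}

Decompose $B^n$ into spin-$j$ representations with basis vectors $\ket{j,m}$. Let $P_m$ project onto $J_z=m$. Its rank is $N_m=\binom n{n/2+m}$, and spin $j$ has multiplicity $\mu_j=\frac{2j+1}{n/2+j+1}N_j$. Associate with $(j,m)$ the point
\[
\pi_{jm}:=\tfrac2n\big(\sqrt{j^2-m^2},\,m\big).
\]
The standard estimates for binomial coefficients give, uniformly in $j$ and $m$,
\begin{equation}\label{eq:stirling}
\ln(N_m/\mu_j)=n\Psi(\pi_{jm})+O(\ln n).
\end{equation}

For $y\in\mathbb R$, call $(j,m)$ \emph{allowed} if $n\Psi(\pi_{jm})\le n\Psi_0+\kappa yn^{1/3}$. Let $Q_y$ project onto the allowed pairs. Writing $\one(\cdot)$ for spectral projectors, put
\[
J:=J_z\cos\theta+J_x\sin\theta,\quad t_n:=n(\tfrac12-D),\quad \Pi:=\one(J\ge t_n),\quad \Lambda_n(y):=\|\Pi Q_y\|^2 .
\]
Then $\Pi^n_{\le D}=\sum_{x\in\{0,1\}^n}\proj x\otimes Z^x\Pi Z^x$, where $Z^x=\bigotimes_iZ^{x_i}$.

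\begin{lemma}\label{lem:reduce}
Fix $y'<y$. There are codes with $2\ln M\le n\Psi_0+\kappa yn^{1/3}+O(\ln n)$ and success probability at least $\Lambda_n(y)-o(1)$. Every code with $2\ln M\le n\Psi_0+\kappa y'n^{1/3}$ has success probability at most $\Lambda_n(y)+o(1)$.
\end{lemma}

\begin{proof}
Take a unit top eigenvector $\ket\xi=\sum_m\xi_m\ket{j,m}$ of $Q_y\Pi Q_y$ in a single spin representation, supported on allowed pairs. Tensor it with the maximally mixed state on the multiplicity space to obtain a state $\omega$. By the pinching inequality and \eqref{eq:stirling},
\[
\omega\le K\sigma,\qquad \sigma:=\sum_m|\xi_m|^2P_m/N_m,\qquad \ln K=n\Psi_0+\kappa yn^{1/3}+O(\ln n).
\]
Since $\sigma$ is diagonal, we also have $Z^x\omega Z^x\le K\sigma$ for every $x$.

Alice measures $A^n$ to learn $x$ and then uses quantum rejection sampling \cite{JRS}. On a shared purification of $\sigma$, she has a measurement that succeeds with probability $1/K$ and leaves Bob with $Z^x\omega Z^x$. She tries $\lceil nK\rceil$ copies and sends the index of a success by superdense coding. All attempts fail with probability at most $e^{-n}$. This proves the first claim.

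For the second, let $\omega_x$ be Bob's output conditioned on the value $x$ of $R^n$. Average $Z^x\omega_xZ^x$ over $x$ and over permutations of the qubits to obtain $\bar\omega$. The success probability is $\tr\Pi\bar\omega$. The same average makes the state $\sigma_{B^n}$ in \eqref{eq:code} diagonal and permutation invariant. Hence $\bar\omega\le M^2\sum_mP_m/N_m$, and
\[
\tr(I-Q_y)\bar\omega\le M^2\sum_{(j,m)\text{ not allowed}}\frac{\mu_j}{N_m}\le n^{O(1)}e^{-\kappa(y-y')n^{1/3}}\to0 .
\]
By the triangle inequality, $\sqrt{\tr\Pi\bar\omega}\le\|\Pi Q_y\|+o(1)$.
\end{proof}

\subsection{The Airy Limit}

Put
\[
V_j(m):=m\cos\theta+\sqrt{j^2-m^2}\sin\theta=\tfrac n2\,\ell(\pi_{jm}),\qquad \beta:=n^{-1/3}.
\]

\begin{lemma}\label{lem:diag}
Uniformly over all $(j,m)$,
\begin{equation}\label{eq:coarse}
\bra{j,m}e^{\beta J}\ket{j,m}\le e^{\beta V_j(m)+O(n^{1/3})}.
\end{equation}
Uniformly over $\pi_{jm}$ in a sufficiently small fixed neighborhood of $(u_0,w_0)$,
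\begin{equation}\label{eq:fine}
\bra{j,m}e^{\beta J}\ket{j,m}\le O(n^{-1/3})\,e^{\beta V_j(m)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\cosh\frac\beta2$ and $b=\sinh\frac\beta2$. Realize spin $j$ on homogeneous polynomials of degree $2j$ in two variables. The matrix element is then the constant term in $z$ of
\[
(a+b\cos\theta+zb\sin\theta)^{j+m}\,(a-b\cos\theta+z^{-1}b\sin\theta)^{j-m}.
\]
For $|m|<j$, let $\varrho=\sqrt{(j-m)/(j+m)}$ and $y_\pm=\pm\cos\theta+\varrho^{\pm1}\sin\theta$. Replacing $z$ by $\varrho z$ shows that the constant term equals
\[
(a+by_+)^{j+m}(a+by_-)^{j-m}\,\Pr\{B_+=B_-\}.
\]
Here $B_\pm$ are independent binomial variables with $j\pm m$ trials and success probabilities $b\varrho^{\pm1}\sin\theta/(a+by_\pm)$. Direct calculation gives
\[
\sum_\pm(j\pm m)\,y_\pm=2V_j(m),\qquad \sum_\pm(j\pm m)(1-y_\pm^2)=0 .
\]
The first identity and $\ln(a+by)\le a-1+by$ give \eqref{eq:coarse}. The same inequality covers $m=\pm j$, where the matrix element is $(a\pm b\cos\theta)^{2j}$.

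Near $(u_0,w_0)$, the $y_\pm$ are bounded and
\[
\ln(a+by)=\tfrac12\beta y+\tfrac18\beta^2(1-y^2)+O(\beta^3).
\]
By the two identities, the product of powers is $e^{\beta V_j(m)+O(1)}$. The variance of $B_+$ is of order $n^{2/3}$, so each of its values has probability $O(n^{-1/3})$. This proves \eqref{eq:fine}.
\end{proof}

We use the following standard facts about the Airy operator $\sH=-\frac{d^2}{dx^2}+x$ on $L^2(\mathbb R)$. It is essentially self-adjoint on $C_c^\infty$, it has no eigenvalues, and it is diagonalized by the unitary transform $f\mapsto\int\Ai(x-E)f(x)\,dx$. Consequently,
\[
\Lambda(y)=\|\one(x\ge0)\,\one(\sH\le y)\|^2 .
\]

\begin{lemma}\label{lem:edge}
The function $\Lambda$ is continuous and increases strictly from $0$ to $1$. For every $y$, we have $\Lambda_n(y)\to\Lambda(y)$.
\end{lemma}

\begin{proof}
The kernel $\Ai(x-E)$ is square integrable on $\{x\ge0,\,E\le y\}$. This gives continuity and $\Lambda(-\infty)=0$. Since $\one(\sH\le y)\to I$ strongly, $\Lambda(\infty)=1$. Suppose that $\Lambda(y')=\Lambda(y)$ with $y'<y$. The transform of a top eigenfunction for $y'$, supported on $x\ge0$, would then vanish on $(y',y)$. That transform is entire, so this is impossible.

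\emph{Step 1: localization.} Fix any neighborhood of $(u_0,w_0)$. By compactness and uniqueness of the minimizer, the allowed pairs outside it satisfy $V_j(m)\le t_n-\Omega(n)$. Since $\Pi\le e^{\beta(J-t_n)}$, estimate \eqref{eq:coarse} bounds the corresponding diagonal entries of $\Pi$ by $e^{-\Omega(n^{2/3})}$. There are at most $n+1$ such entries for each spin, so these pairs contribute $o(1)$ to $\|\Pi Q_y\|$.

It therefore suffices to consider sequences of spins with $2j/n\to r_0$, and positive $m$. The allowed positive values form an interval $m_j\le m\le j$, where $2m_j/n\to w_0$.

\emph{Step 2: scaling.} Along such a sequence, define
\[
c:=\frac{w_0}{u_0}\sin\theta-\cos\theta,\quad h:=\Big(\frac{nu_0\sin\theta}{4c}\Big)^{1/3},\quad x:=\frac{m-m_j}h,\quad \sH_n:=\frac{V_j(m_j)-J}{ch}.
\]
Equation \eqref{eq:lagrange} gives $\lambda c=\artanh w_0>0$ and $2\lambda ch=\kappa n^{1/3}$. Also, $V_j'(m_j)\to-c$. On spin $j$ we have
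\[
\Pi=\one(\sH_n\le y_n),\qquad y_n:=\frac{V_j(m_j)-t_n}{ch}.
\]
Convexity gives $\Psi\ge\Psi_0+\lambda(\ell-1+2D)$, and hence $y_n\le y$.

For the particular choice $j=nr_0/2+O(1)$, we have $m_j=nw_0/2+O(n^{1/3})$. The convexity inequality at $\pi_{jm_j}$ then has error $O(n^{-4/3})$, and the inequality defining allowed pairs has slack $O(1)$. For this choice, $y_n\to y$.

By continuity of $\Lambda$, it remains to show the following for every fixed $y$ and every sequence with $2j/n\to r_0$:
\begin{equation}\label{eq:norm}
\|\one(x\ge0)\,\one(\sH_n\le y)\|^2\to\Lambda(y).
\end{equation}

\emph{Step 3: the lower bound in \eqref{eq:norm}.} Identify $\ket{j,m}$ with the normalized indicator function of $[x,x+1/h)$. The matrix $J$ is tridiagonal, with diagonal entries $m\cos\theta$ and off-diagonal entries
\[
b_m=\tfrac12\sin\theta\sqrt{(j-m)(j+m+1)} .
\]
For bounded $x$, its row sums are $V_j(m)+O(1)$. Moreover, $b_m=(1+o(1))ch^3$ and $b_m-b_{m-1}=O(1)$. Thus, uniformly for bounded $x$,
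\begin{equation}\label{eq:stencil}
(\sH_nf)_m=(x+o(1))f_m-\frac{b_m(f_{m+1}-f_m)-b_{m-1}(f_m-f_{m-1})}{ch}.
\end{equation}
If $f^{(n)}$ is the step function obtained by sampling $f\in C_c^\infty$, it follows that $f^{(n)}\to f$ and $\sH_nf^{(n)}\to\sH f$ in $L^2$.

Such convergence on a core implies strong resolvent convergence. Since $\sH$ has no eigenvalues, it also implies that $\one(\sH_n\le y)\to\one(\sH\le y)$ strongly \cite[Section~VIII.7]{RS}. Here one may extend $\sH_n$ by zero on the orthogonal complement of the step functions, because the projector onto that complement tends strongly to zero. Strong convergence gives the lower bound in \eqref{eq:norm}.

\emph{Step 4: the upper bound in \eqref{eq:norm}.} Since $V_j$ is concave, for large $n$ and all $m\ge m_j$ we have
\[
V_j(m)\le V_j(m_j)-\tfrac c2(m-m_j).
\]
Put $\alpha:=\beta ch=\kappa/(2\lambda)$. Sum \eqref{eq:fine} over its neighborhood and \eqref{eq:coarse} over the remaining $m\ge m_j$. This gives, for $L\ge0$ and a constant $C$ independent of $L$,
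\[
\tr\big[\one(x\ge L)\,e^{-\alpha\sH_n}\big]\le Ce^{-\alpha L/2}+o(1).
\]
Hence both $\|\one(x\ge L)\one(\sH_n\le y)\|$ and $\|\one(x\ge0)\one(\sH_n<-L)\|$ vanish as $n\to\infty$ and then $L\to\infty$.

It is therefore enough to bound $\|\one(0\le x\le L)\eta\|$ for fixed $L$ and unit vectors $\eta=\eta^{(n)}$ in the range of $\one(-L\le\sH_n\le y)$. Choose a real $\chi\in C_c^\infty$ that equals one on $[-1,L+1]$. Then
\[
\langle\chi\eta,\sH_n\chi\eta\rangle=\operatorname{Re}\langle\chi^2\eta,\sH_n\eta\rangle+\frac1{ch}\sum_mb_m(\chi_{m+1}-\chi_m)^2\operatorname{Re}(\bar\eta_m\eta_{m+1}),
\]
and the right-hand side is bounded in $n$. By \eqref{eq:stencil}, so is $h^2\sum_m|(\chi\eta)_{m+1}-(\chi\eta)_m|^2$. The Kolmogorov--Riesz criterion shows that the functions $\chi\eta^{(n)}$ are precompact in $L^2$.

Every subsequence thus has a further subsequence that converges weakly on $\mathbb R$, and strongly on $[0,L]$, to a vector of norm at most one. By Step~3, this vector lies in the range of $\one(\sH\le y)$. Its squared norm on $[0,L]$ is therefore at most $\Lambda(y)$, which proves \eqref{eq:norm}.
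\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
Let $y_\eps:=\Lambda^{-1}(1-\eps)$. For $y>y_\eps$, Lemma~\ref{lem:edge} shows that the codes of Lemma~\ref{lem:reduce} eventually have excess-distortion probability below $\eps$. For $y'<y<y_\eps$, the same lemmas eventually exclude every code with $2\ln M\le n\Psi_0+\kappa y'n^{1/3}$. Letting $y$ and $y'$ tend to $y_\eps$ gives \eqref{eq:airy}.
\end{proof}

\section{Conclusion}

For covariant distortion observables, we have computed the limit of the quantum Kostina--Verd\'u converse and characterized when it gives the correct rate. For entanglement fidelity at positive distortion and positive rate, this happens only for flat spectra. For other spectra, we found the largest possible gap up to an additive constant. Theorem~\ref{thm:airy} also limits what a quantum tilted information can achieve. No definition of it can give an expansion of the form \eqref{eq:classical} for all distortion observables, even for the isotropic qubit source.

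Two questions remain. First, we have not determined the limit of $C_n/n$ without covariance. The eigenvalue count in Theorem~\ref{thm:limit} requires operators that commute with $\rho^{\otimes n}$. Second, Theorem~\ref{thm:airy} treats only the family \eqref{eq:example}. It would be interesting to know whether a term of order $n^{1/3}$ also appears for entanglement fidelity when the spectrum is not flat.

\begin{thebibliography}{99}

\bibitem{ADJ} A.~Anshu, V.~K. Devabathini, and R.~Jain. Quantum message compression with applications. arXiv:1410.3031.

\bibitem{B00} H.~Barnum. Quantum rate-distortion coding. \emph{Phys. Rev. A}, 62:042309, 2000.

\bibitem{BFT} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.}, 107:2239--2265, 2017.

\bibitem{Cs74} I.~Csisz\'ar. On an extremum problem of information theory. \emph{Studia Sci. Math. Hungar.}, 9:57--71, 1974.

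\bibitem{DHW13} N.~Datta, M.-H. Hsieh, and M.~M. Wilde. Quantum rate distortion, reverse Shannon theorems, and source-channel separation. \emph{IEEE Trans. Inf. Theory}, 59:615--630, 2013.

\bibitem{DRRW} N.~Datta, J.~M. Renes, R.~Renner, and M.~M. Wilde. One-shot lossy quantum data compression. \emph{IEEE Trans. Inf. Theory}, 59:8057--8076, 2013. arXiv:1304.2336.

\bibitem{Er58} V.~Erokhin. $\eps$-entropy of a discrete random variable. \emph{Theory Probab. Appl.}, 3:97--100, 1958.

\bibitem{JRS} R.~Jain, J.~Radhakrishnan, and P.~Sen. Prior entanglement, message compression and privacy in quantum communication. In \emph{Proc. 20th IEEE Conf. Computational Complexity}, pages 285--296, 2005.

\bibitem{Joh} K.~Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. \emph{Ann. of Math.}, 153:259--296, 2001.

\bibitem{KKL} Z.~B. Khanian, K.~Kuroiwa, and D.~Leung. Rate-distortion theory for mixed states. arXiv:2208.11698.

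\bibitem{KW} Z.~B. Khanian and A.~Winter. A rate-distortion perspective on quantum state redistribution. arXiv:2112.11952.

\bibitem{KV12} V.~Kostina and S.~Verd\'u. Fixed-length lossy compression in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory}, 58:3309--3338, 2012.

\bibitem{Petz} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.}, 105:123--131, 1986.

\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.

\bibitem{Tan} V.~Y.~F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573.

\bibitem{TW} C.~A. Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. \emph{Commun. Math. Phys.}, 159:151--174, 1994.

\bibitem{EA26} \emph{Second-order entanglement-assisted classical capacity}. Preprint, arXiv:2612.20511, 2026.

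\end{thebibliography}

\end{document}
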